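\documentclass{article}
\usepackage[a4paper, left=80pt, right=80pt]{geometry}
\usepackage{amsmath, amssymb, amsthm, parskip}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\err}{\norm{\widehat f_\alpha - f_\star}_{L^2(\pi)}}
\DeclareMathOperator{\tr}{tr}
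\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimality of regularized least squares under heavy-tailed noise\\
follows from Bernstein's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mollenhauer, M\"ucke, Meunier and Gretton proved that kernel ridge regression
attains the minimax rates of the light-tailed theory when the noise has only
$q \geq 3$ moments. We give a short, self-contained proof of their excess risk
bounds and rates. Following a device of Erd\H{o}s, we clip the summands at a
level that at most one of them is likely to exceed. Bernstein's inequality for
bounded vectors then yields both the subgaussian and the polynomial term, with no
logarithmic loss. A scalar quadratic inequality takes the place of the operator
perturbation estimates. The result is a single explicit bound, valid for every
sample size, regularization parameter and real $q \geq 2$, which contains the
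capacity-free and the capacity dependent bound as special cases.\\
\textbf{Keywords.} Kernel ridge regression $\bullet$ heavy-tailed noise
$\bullet$ Fuk--Nagaev inequality\\
\textbf{2020 Mathematics Subject Classification.} 62G08 $\bullet$ 62J07 $\bullet$ 60E15
\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with
\[
Y = f_\star(X) + \epsilon, \qquad \E[\epsilon \mid X] = 0 .
\]
For a reproducing kernel Hilbert space $\cH$ and a parameter $\alpha>0$,
\emph{kernel ridge regression} estimates $f_\star$ by
\begin{equation}\label{eq:krr}
\widehat f_\alpha := \argmin_{f \in \cH}\;
\frac1n \sum_{i=1}^n (Y_i - f(X_i))^2 + \alpha \norm{f}_\cH^2 .
\end{equation}
Its \emph{excess risk} is $\err^2$, where $\pi$ is the law of $X$. We are
interested in bounds on this quantity that hold with a prescribed probability
$1-\delta$.

\paragraph{Heavy-tailed noise.}
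The classical bounds \cite{CDV,SZ} ask for bounded or subexponential noise.
Mollenhauer, M\"ucke, Meunier and Gretton \cite{MMMG} showed that it is enough to
have $\E[|\epsilon|^q \mid X] < Q$ for one integer $q \geq 3$. Their main results
\cite[Propositions 3.1 and 4.3]{MMMG} add to the light-tailed bound a term
proportional to $\delta^{-1/q}$, which is of lower order in $n$. The usual
regularization schedules therefore still give the optimal rates
\cite[Corollaries 3.2 and 4.4]{MMMG}.

\paragraph{Prior work: Fuk--Nagaev inequalities.}
The hardest step in \cite{MMMG} is a Hilbert space version of the inequality of
Fuk and Nagaev \cite{FN}. Its proof, adapted from Yurinsky \cite{Yur}, expands
the exponential moment of a truncated sum, interpolates the moments between $2$
and $q$, and optimizes a Chernoff bound in three cases. Mollenhauer and Fiedler
\cite{MF} later obtained explicit constants for all real $q>2$ by the method of
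Rio \cite{Rio}. They also use moment interpolation, followed by a seven-step
estimate of an inverse Legendre transform. The Banach space inequality of Einmahl
and Li \cite{EL} rests on inequalities of Talagrand and Hoffmann-J{\o}rgensen
type. To pass from concentration to regression, \cite{MMMG} uses two separate
error decompositions, the Cordes inequality, and an operator bound from \cite{GLZ}.

\paragraph{Overview of contributions.}
We prove the four results of \cite{MMMG} named above without these tools. Our only
concentration input is Bernstein's inequality for \emph{bounded} vectors, and we
include its one-paragraph proof. The argument has two steps.
\begin{enumerate}
\item[(i)] \emph{Allow one large summand.} We clip at a level that is exceeded
somewhere in the sample with probability at most about $\sqrt\delta$. Two
exceedances then have probability at most about $\delta$, and a single one costs
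no more than the largest summand. This level is low enough for Bernstein's
inequality to be applied as it stands.
\item[(ii)] \emph{Bound one vector instead of an inverse operator.} The sample
error solves a linear equation whose right hand side is one centered average.
Testing the equation against its own solution gives a scalar quadratic
inequality, which we solve.
\end{enumerate}
The full proof of the resulting Theorem~\ref{thm:main} consists of
Appendices~\ref{app:main} and~\ref{app:conc}. It gives slightly more than
\cite{MMMG}: $q$ need not be an integer, a weak $q$-th moment suffices, and no
relation between $n$, $\alpha$ and $\delta$ is required.

\paragraph{Origin of the ideas and limitations.}
Distinguishing ``one very large summand'' from ``two moderately large summands''
goes back to Erd\H{o}s' proof of the Hsu--Robbins theorem \cite{Erd}. What we add
is to tie the two levels to $\delta$ and $\sqrt\delta$, so that the Bernstein
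remainder is absorbed by the polynomial term. The proof of Bernstein's inequality
is that of Pinelis and Sakhanenko \cite{PS,Pin}. The linear equation in (ii) is
from Smale and Zhou \cite{SZ}, and its normalization is from Caponnetto and De Vito
\cite{CDV}. The factor $2+\theta^2$ below is a counterpart of the bound that
\cite{LGZ,GLZ} derive from a second order resolvent expansion. Controlling the
$q$-th moment by the effective dimension is the idea of \cite{MMMG}. Like that
paper, we treat bounded kernels in the well-specified case and prove upper bounds
only; the matching lower bounds are classical. The inequality in \cite{MF} has
better constants than ours and covers martingales in smooth Banach spaces.

\paragraph{Other related work.}
Mourtada and Rosasco \cite{MR} give an elementary analysis of ridge regression in
expectation, which does not address the dependence on $\delta$. Bayer and
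Kellermann \cite{BK} apply the Fuk--Nagaev inequality to ridge regression with
unbounded signature kernels.

\paragraph{Structure of this paper.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:free} states the main
bound and its capacity-free form, and Section~\ref{sec:cap} turns to eigenvalue
decay and rates. Section~\ref{sec:fn} states the concentration inequality. The
proofs follow in the appendices.

\section{Preliminaries}\label{sec:prelim}

A norm without subscript is the norm of the ambient Hilbert space or the operator
norm. We write $x \otimes y$ for the operator $f \mapsto \ip{y}{f}x$, whose
Hilbert--Schmidt norm is $\norm{x}\norm{y}$.

\subsection{Reproducing kernel Hilbert space}

Let $k$ be the kernel of $\cH$ and $\phi(x) := k(\cdot,x)$, so that
$f(x) = \ip{f}{\phi(x)}$ for $f \in \cH$. The following is assumed throughout.

\begin{assumption}[Kernel]
The space $\cH$ is separable, $\phi$ is measurable, and
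$\norm{\phi(X)} \leq \kappa$ almost surely. We exclude the trivial case
$\phi(X)=0$ almost surely.
\end{assumption}

With the embedding $I_\pi \colon \cH \to L^2(\pi)$, define
\[
\cT := I_\pi I_\pi^*, \qquad
\cC := I_\pi^* I_\pi = \E[\phi(X) \otimes \phi(X)], \qquad
\cC_\alpha := \cC + \alpha .
\]
Then $\norm{\cC} \leq \tr \cC \leq \kappa^2$ and
$\norm{f}_{L^2(\pi)} = \norm{\cC^{1/2} f}$ for $f \in \cH$. The \emph{effective
dimension} is $\cN(\alpha) := \tr(\cC \cC_\alpha^{-1})$. The normalized feature
$\psi := \cC_\alpha^{-1/2}\phi(X)$ satisfies
\begin{equation}\label{eq:psi}
\norm{\psi} \leq \kappa/\sqrt\alpha, \qquad
\E \norm{\psi}^2 = \cN(\alpha) \leq \kappa^2/\alpha .
\end{equation}

\subsection{Ridge regression}

Put $\hC := \frac1n \sum_{i=1}^n \phi(X_i) \otimes \phi(X_i)$. The estimator
\eqref{eq:krr} and its population counterpart $f_\alpha \in \cH$ are determined by
the normal equations
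\begin{equation}\label{eq:normal}
(\hC + \alpha) \widehat f_\alpha = \frac1n \sum_{i=1}^n Y_i\, \phi(X_i), \qquad
(\cC + \alpha) f_\alpha = \E[Y \phi(X)] .
\end{equation}

\subsection{Distributional assumptions}

\begin{assumption}[Weak moment condition]
There are $\sigma, Q>0$ and a real $q \geq 2$ such that, almost surely,
\begin{equation}\label{eq:mom}\tag{MOM}
\E[\epsilon \mid X] = 0, \qquad \E[\epsilon^2 \mid X] \leq \sigma^2, \qquad
\P[\,|\epsilon| > s \mid X] \leq Q s^{-q} \quad \text{for all } s>0 .
\end{equation}
\end{assumption}

By Markov's inequality, the last condition follows from the hypothesis
$\E[|\epsilon|^q \mid X] < Q$ of \cite{MMMG}.

\begin{assumption}[Source condition]
There are $\nu \geq 1/2$ and $R>0$ such that
\begin{equation}\label{eq:src}\tag{SRC}
f_\star = \cT^\nu g \quad \text{for some $g$ with } \norm{g}_{L^2(\pi)} \leq R .
\end{equation}
\end{assumption}

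We abbreviate $r := \min\{\nu,1\}$ and $R_\nu := R\kappa^{2(\nu-r)}$.

\section{Main bound and the capacity-free case}\label{sec:free}

All our statements about regression are specializations of one inequality.

\begin{theorem}[Main excess risk bound]\label{thm:main}
Assume \eqref{eq:mom} and \eqref{eq:src}. Let $n \geq 1$, $\alpha>0$ and
$\delta \in (0,1)$ be arbitrary, and set
\[
\ell := \log(6/\delta), \qquad
\theta := 2\kappa \sqrt{\frac{\cN(\alpha)\,\ell}{n\alpha}} + \frac{2\kappa^2 \ell}{n\alpha} .
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\err \leq R_\nu \alpha^r + 2(2+\theta^2)
\left( v \sqrt{\frac{\ell}{n}} + \frac{L\ell}{n}
+ q \left( \frac{6M}{\delta n^{q-1}} \right)^{1/q} \right),
\end{equation}
where
\[
v := \sigma \sqrt{\cN(\alpha)} + \kappa R_\nu \alpha^{r-1/2}, \qquad
L := \frac{R\kappa^{2\nu+1}}{\sqrt\alpha}, \qquad
M := Q \left( \frac{\kappa^2}{\alpha} \right)^{(q-2)/2} \cN(\alpha) .
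\]
\end{theorem}

Inserting $\cN(\alpha) \leq \kappa^2/\alpha$ gives a bound that uses no
information on the spectrum.

\begin{corollary}[Capacity-free bound]\label{cor:free}
Assume \eqref{eq:mom} and \eqref{eq:src}. Let $\delta\in(0,1)$,
$\ell = \log(6/\delta)$ and $4\kappa^2 \ell \leq \alpha\sqrt n$. With probability
at least $1-\delta$,
\[
\err \leq R_\nu \alpha^r + \frac{C}{\sqrt\alpha}
\left( \frac{\ell}{n} + \alpha^r \sqrt{\frac{\ell}{n}}
+ \max\left\{ \left( \frac{Q}{\delta n^{q-1}} \right)^{1/q},\,
\sigma \sqrt{\frac{\ell}{n}} \right\} \right),
\]
where $C := 4\sqrt2\, \kappa \max\{ R\kappa^{2\nu},\, R_\nu,\, 1 + 6^{1/q} q \}$.
\end{corollary}

This gives \cite[Proposition 3.1]{MMMG}. The hypothesis there has the larger
constant $2(1+\sqrt\kappa)\max\{1,\kappa^2\}$ in place of $4\kappa^2$. The constant
$C_\diamond$ there is at least $C$ when the unspecified Fuk--Nagaev constants
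$c_1,c_2$ are given the values found in Section~\ref{sec:fn}.

\begin{remark}[The bias constant]
The first term is stated as $R\alpha^r$ in \cite{MMMG}. We have $R_\nu \leq R$
unless both $\nu>1$ and $\kappa>1$, and in that case the extra factor cannot be
omitted. Indeed, for $k \equiv \kappa^2$ and $f_\star \equiv R\kappa^{2\nu}$ the
error tends to $R\kappa^{2\nu}\alpha/(\kappa^2+\alpha)$ as $n \to \infty$, and this
limit is asymptotic to $R_\nu\alpha$ as $\alpha \to 0$.
\end{remark}

\section{Capacity dependent bound and optimal rates}\label{sec:cap}

\begin{assumption}[Capacity]
There are $\tilde D>0$ and $p \in (0,1]$ such that
\begin{equation}\label{eq:cap}\tag{CAP}
\cN(\alpha) \leq \tilde D \alpha^{-p} \quad \text{for all } \alpha>0 .
\end{equation}
\end{assumption}

By \eqref{eq:psi}, this always holds with $p=1$ and $\tilde D=\kappa^2$. For $p<1$
it follows from the assumption in \cite{MMMG} that the eigenvalues of $\cT$ satisfy
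$\mu_j \leq D j^{-1/p}$, because then
\[
\cN(\alpha) = \sum_{j} \frac{\mu_j}{\mu_j+\alpha}
\leq \int_0^\infty \min\Bigl\{ 1, \frac{D x^{-1/p}}{\alpha} \Bigr\} \,\mathrm dx
= \frac{D^p}{1-p}\, \alpha^{-p} .
\]

\begin{corollary}[Capacity dependent bound]\label{cor:cap}
Assume \eqref{eq:mom}, \eqref{eq:src} and \eqref{eq:cap}. Let $\delta\in(0,1)$,
$\ell = \log(6/\delta)$ and
\begin{equation}\label{eq:cond}
\log(2/\delta) \left( \frac{2\kappa^2}{n\alpha}
+ \frac{2\sqrt{\tilde D}\,\kappa}{\sqrt n\, \alpha^{(1+p)/2}} \right) \leq 1 .
\end{equation}
With probability at least $1-\delta$,
\[
\err \leq c \left( \alpha^r + \frac{\ell}{\sqrt\alpha\, n}
+ \sqrt{\frac{\cN(\alpha)\,\ell}{n}}
+ \frac{\sqrt{\cN(\alpha)}}{(\delta n^{q-1})^{1/q}}
\left( \frac{1}{\alpha\cN(\alpha)} \right)^{\frac{q-2}{2q}} \right),
\]
where $c$ depends only on $R,\nu,\kappa,\sigma,Q$ and $q$.
\end{corollary}

This implies \cite[Proposition 4.3]{MMMG}, which has the same hypothesis
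\eqref{eq:cond} and larger logarithms in place of $\ell$. The rates for $p<1$ and
$p=1$ can be stated together.

\begin{corollary}[Convergence rates]\label{cor:rates}
Assume \eqref{eq:mom} with $q>2$, \eqref{eq:src} and \eqref{eq:cap}. Fix
$K \geq 6$ and $\delta \in (0,1)$, and set
\[
\ell_K := \log(K/\delta), \qquad \alpha := (\ell_K/n)^{\frac{1}{2r+p}} .
\]
The conditions
\begin{equation}\label{eq:n0}
\alpha \leq \kappa^2, \qquad
n\alpha^{1-p} \geq \left( \frac{Q^2}{\sigma^{2q}\,\delta^2\,\ell_K^{\,q}} \right)^{\frac{1}{q-2}}
\end{equation}
hold for all sufficiently large $n$. Whenever they hold, with probability at least
$1-\delta$,
\[
\err \leq c \left( \frac{\log(K/\delta)}{n} \right)^{\frac{r}{2r+p}},
\]
where $c$ depends only on $R,\nu,\kappa,\sigma,q,p$ and $\tilde D$.
\end{corollary}

With the constant $c_1\geq1$ of \cite{MMMG}, the choice $p<1$, $K=8c_1$ is
\cite[Corollary 4.4]{MMMG}. The choice $p=1$, $K=6c_1$ is
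\cite[Corollary 3.2]{MMMG}, and the second condition in \eqref{eq:n0} is then
exactly the subgaussian confidence regime defined there.

\begin{remark}[Optimality of rates]
For $1/2 \leq \nu \leq 1$ and eigenvalues of exact order $j^{-1/p}$, no estimator
improves the exponent $r/(2r+p)$ uniformly over \eqref{eq:src}, even under
Gaussian noise \cite{CDV,FS}. This is the sense in which the rates are minimax
optimal.
\end{remark}

\begin{remark}[The endpoint $\nu=1/2$]
For $\nu=1/2$ the schedule gives $\sqrt n\,\alpha^{(1+p)/2} = \sqrt{\ell_K}$. If
$\delta$ is small, \eqref{eq:cond} then fails for every $n$, so the rate cannot be
read off from Corollary~\ref{cor:cap}. We derive it directly from
Theorem~\ref{thm:main}, which has no such hypothesis.
\end{remark}

\section{Fuk--Nagaev inequality in Hilbert spaces}\label{sec:fn}

We state the inequality for vectors with a bounded part and a heavy-tailed part.
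One application then handles the approximation residual and the noise together.

\begin{proposition}[Fuk--Nagaev inequality]\label{prop:fn}
Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ in a separable real Hilbert space. Suppose
that for some $v,M>0$, $L \geq 0$ and real $q \geq 2$,
\[
\E\norm{\xi}^2 \leq v^2, \qquad
\P[\,\norm{\xi} > L+s\,] \leq M s^{-q} \quad \text{for all } s>0 .
\]
Then for every $\ell>0$, with probability at least $1-4e^{-\ell}$,
\[
\Bigl\lVert \frac1n \sum_{i=1}^n \xi_i - \E\xi \Bigr\rVert
\leq 2v \sqrt{\frac{\ell}{n}} + \frac{2L\ell}{n}
+ 2q \left( \frac{M e^\ell}{n^{q-1}} \right)^{1/q} .
\]
\end{proposition}

\paragraph{Why two levels.}
Take $L=0$. With probability $1-e^{-\ell}$, no summand exceeds
$T = (nMe^\ell)^{1/q}$ in norm. Clipping at $T$ and applying Bernstein's inequality
to the sum leaves a remainder of order $T\ell$, whereas we need $T$. The
exponential moment computations in \cite{MMMG,MF,Rio} serve to remove this factor
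$\ell$. If one exceedance is tolerated, we can clip at $\tau = Te^{-\ell/(2q)}$
instead, and $\tau\ell \leq 2qT/e$ for every $\ell$. The proof is in
Appendix~\ref{app:fn}.

\paragraph{Tail form.}
Suppose $\E\xi=0$, $\E\norm{\xi}^2 \leq \sigma^2$ and $\E\norm{\xi}^q \leq Q$. Then
for $t>0$,
\[
\P\Bigl[\, \Bigl\lVert \frac1n \sum_{i=1}^n \xi_i \Bigr\rVert > t \Bigr]
\leq 4 \max\left\{ \exp\Bigl( -\frac{nt^2}{16\sigma^2} \Bigr),\,
\frac{(4q)^q\, Q}{t^q n^{q-1}} \right\} .
\]
To see this, write the maximum as $e^{-\ell}$. If $\ell \leq 0$ there is nothing to
prove. Otherwise apply Proposition~\ref{prop:fn} with $v=\sigma$, $L=0$, $M=Q$;
each of the two remaining terms is at most $t/2$. Thus
\cite[Proposition 5.1]{MMMG} holds with $c_1 = 4(4q)^q$ and $c_2 = 1/16$.

\begin{thebibliography}{99}

\bibitem{CDV} A.~Caponnetto and E.~De Vito.
Optimal rates for the regularized least-squares algorithm.
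\emph{Found. Comput. Math.} 7 (2007), 331--368.

\bibitem{SZ} S.~Smale and D.-X.~Zhou.
Learning theory estimates via integral operators and their approximations.
\emph{Constr. Approx.} 26 (2007), 153--172.

\bibitem{MMMG} M.~Mollenhauer, N.~M\"ucke, D.~Meunier and A.~Gretton.
Regularized least squares learning with heavy-tailed noise is minimax optimal.
arXiv:2505.14214, 2025.

\bibitem{FN} D.~H.~Fuk and S.~V.~Nagaev.
Probability inequalities for sums of independent random variables.
\emph{Theory Probab. Appl.} 16 (1971), 643--660.

\bibitem{Yur} V.~Yurinsky.
\emph{Sums and Gaussian Vectors}. Lecture Notes in Mathematics 1617, Springer, 1995.

\bibitem{MF} M.~Mollenhauer and C.~Fiedler.
Fuk--Nagaev inequality in smooth Banach spaces: Optimum bounds for distributions
of heavy-tailed martingales. arXiv:2512.10012, 2025.

\bibitem{Rio} E.~Rio.
About the constants in the Fuk--Nagaev inequalities.
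\emph{Electron. Commun. Probab.} 22 (2017), 1--12.

\bibitem{EL} U.~Einmahl and D.~Li.
Characterization of LIL behavior in Banach space.
\emph{Trans. Amer. Math. Soc.} 360 (2008), 6677--6693.

\bibitem{GLZ} Z.-C.~Guo, S.-B.~Lin and D.-X.~Zhou.
Learning theory of distributed spectral algorithms.
\emph{Inverse Problems} 33 (2017), 074009.

\bibitem{Erd} P.~Erd\H{o}s.
On a theorem of Hsu and Robbins.
\emph{Ann. Math. Statist.} 20 (1949), 286--291.

\bibitem{PS} I.~F.~Pinelis and A.~I.~Sakhanenko.
Remarks on inequalities for large deviation probabilities.
\emph{Theory Probab. Appl.} 30 (1986), 143--148.

\bibitem{Pin} I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.} 22 (1994), 1679--1706.

\bibitem{LGZ} S.-B.~Lin, X.~Guo and D.-X.~Zhou.
Distributed learning with regularized least squares.
\emph{J. Mach. Learn. Res.} 18 (2017). arXiv:1608.03339.

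\bibitem{MR} J.~Mourtada and L.~Rosasco.
An elementary analysis of ridge regression with random design.
arXiv:2203.08564, 2022.

\bibitem{BK} C.~Bayer and J.~Kellermann.
Statistical guarantees for signature kernel ridge regression.
arXiv:2611.17934, 2026.

\bibitem{FS} S.~Fischer and I.~Steinwart.
Sobolev norm learning rates for regularized least-squares algorithms.
\emph{J. Mach. Learn. Res.} 21 (2020).

\end{thebibliography}

\appendix
\part*{Appendices}

Appendix~\ref{app:proofs} derives the regression bounds from the two concentration
inequalities, which are proved from first principles in Appendix~\ref{app:conc}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Bounding the bias.}
Take a singular value decomposition $I_\pi = \sum_j \sqrt{\mu_j}\, u_j \otimes e_j$
and put $w := \sum_j \ip{g}{u_j}_{L^2(\pi)}\, e_j$. Then $\norm{w} \leq R$ and
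$\cT^\nu g = I_\pi \cC^{\nu-1/2} w$, so we may take
$f_\star = \cC^{\nu-1/2} w \in \cH$. Now $\E[Y\phi(X)] = \cC f_\star$, and
\eqref{eq:normal} gives $f_\star - f_\alpha = \alpha\, \cC_\alpha^{-1} \cC^{\nu-1/2} w$.
Since $t^r \alpha^{1-r} \leq t+\alpha$, we obtain
\begin{equation}\label{eq:bias}
\norm{f_\star - f_\alpha} \leq R\kappa^{2\nu-1}, \qquad
\norm{f_\star - f_\alpha}_{L^2(\pi)}
\leq R \sup_{0 \leq t \leq \kappa^2} \frac{\alpha t^\nu}{t+\alpha}
\leq R_\nu \alpha^r .
\end{equation}

\paragraph{Two averages.}
Let
\[
\xi := (Y - f_\alpha(X))\,\psi = \epsilon\,\psi + (f_\star - f_\alpha)(X)\,\psi,
\qquad z := \frac1n \sum_{i=1}^n \xi_i - \E\xi,
\]
where $\xi_i$ is $\xi$ evaluated at $(X_i,Y_i)$. Minkowski's inequality,
\eqref{eq:mom}, \eqref{eq:psi} and \eqref{eq:bias} give $\E\norm{\xi}^2 \leq v^2$.
The term $(f_\star - f_\alpha)(X)\,\psi$ has norm at most
$\kappa \cdot R\kappa^{2\nu-1} \cdot \kappa/\sqrt\alpha = L$. Conditioning on $X$
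and using $\norm{\psi}^q \leq (\kappa^2/\alpha)^{(q-2)/2}\norm{\psi}^2$, we get
\[
\P[\,\norm{\xi} > L+s\,] \leq \P[\,|\epsilon|\,\norm{\psi} > s\,]
\leq Q s^{-q}\, \E\norm{\psi}^q \leq M s^{-q} .
\]
By Proposition~\ref{prop:fn}, outside an event of probability $4e^{-\ell}$,
\begin{equation}\label{eq:z}
\norm{z} \leq 2v \sqrt{\frac{\ell}{n}} + \frac{2L\ell}{n}
+ 2q \left( \frac{6M}{\delta n^{q-1}} \right)^{1/q} .
\end{equation}
Next, $\cC_\alpha^{-1/2}(\hC - \cC)$ is the centered average of $n$ independent
copies of $\psi \otimes \phi(X)$. By \eqref{eq:psi}, the Hilbert--Schmidt norm of
$\psi \otimes \phi(X)$ is at most $\kappa^2/\sqrt\alpha$ and has second moment at
most $\kappa^2\cN(\alpha)$. Apply Lemma~\ref{lem:bernstein} in the space of
Hilbert--Schmidt operators. Outside an event of probability $2e^{-\ell}$,
\begin{equation}\label{eq:theta}
\norm{\cC_\alpha^{-1/2}(\hC - \cC)} \leq \theta\sqrt\alpha .
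\end{equation}
As $6e^{-\ell} = \delta$, it remains to deduce \eqref{eq:main} from \eqref{eq:z}
and \eqref{eq:theta}.

\paragraph{Bounding the variance.}
Put $d := \widehat f_\alpha - f_\alpha$ and
$a := \norm{\cC_\alpha^{1/2} d} \geq \norm{d}_{L^2(\pi)}$. The second equation in
\eqref{eq:normal} says that $\alpha f_\alpha = \E[(Y-f_\alpha(X))\phi(X)]$. The
first one then gives
\begin{equation}\label{eq:linear}
(\hC+\alpha)\, d
= \frac1n \sum_{i=1}^n (Y_i - f_\alpha(X_i))\,\phi(X_i) - \alpha f_\alpha
= \cC_\alpha^{1/2} z .
\end{equation}
Taking the inner product with $d$ and using $\hC \geq 0$ yields
$\alpha\norm{d}^2 \leq a\norm{z}$. We can also write \eqref{eq:linear} as
$\cC_\alpha^{1/2} d = z - \cC_\alpha^{-1/2}(\hC-\cC)\, d$. Hence, by \eqref{eq:theta},
\[
a \leq \norm{z} + \theta\sqrt\alpha\,\norm{d}
\leq \norm{z} + \theta\sqrt{a\norm{z}}
\leq \norm{z} + \frac a2 + \frac{\theta^2}{2}\norm{z} .
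\]
Thus $\norm{d}_{L^2(\pi)} \leq a \leq (2+\theta^2)\norm{z}$. Together with
\eqref{eq:bias} and \eqref{eq:z}, this is \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:free}}

From $\cN(\alpha) \leq \kappa^2/\alpha$, the hypothesis and $\ell \geq \log 6$ we get
\[
\theta \leq \frac{2\kappa^2\ell}{\alpha\sqrt n}
\Bigl( \frac{1}{\sqrt\ell} + \frac{1}{\sqrt n} \Bigr)
\leq \frac12 \Bigl( \frac{1}{\sqrt{\log 6}} + 1 \Bigr) < 0.9,
\]
so $2(2+\theta^2) \leq 4\sqrt2$. Also $v \leq \kappa(\sigma + R_\nu\alpha^r)/\sqrt\alpha$
and $M^{1/q} \leq \kappa Q^{1/q}/\sqrt\alpha$. Insert these bounds in
\eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:cap}}

Since $\sqrt\ell \leq \ell \leq 3\log(2/\delta)$, conditions \eqref{eq:cap} and
\eqref{eq:cond} give $\theta \leq 3$. By definition
$\kappa^2\ell/(n\alpha) \leq \theta/2$, so that
\begin{equation}\label{eq:v}
v \sqrt{\ell/n} \leq \sigma\sqrt{\cN(\alpha)\,\ell/n} + \sqrt{\theta/2}\; R_\nu\alpha^r .
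\end{equation}
Finally,
$M^{1/q} = (Q\kappa^{q-2})^{1/q} \sqrt{\cN(\alpha)}\,(\alpha\cN(\alpha))^{-(q-2)/(2q)}$.
Insert these in \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

As $n \to \infty$ we have $\alpha \to 0$, and $n\alpha^{1-p} \to \infty$ because
$1-p < 2r+p$. So \eqref{eq:n0} holds for large $n$.

Now assume \eqref{eq:n0}. From $\ell/n \leq \ell_K/n = \alpha^{2r+p}$ and
\eqref{eq:cap} we get
\[
\theta \leq 2\kappa\sqrt{\tilde D}\,\alpha^{r-1/2} + 2\kappa^2\alpha^{2r+p-1},
\qquad
\sqrt{\frac{\cN(\alpha)\,\ell}{n}} \leq \sqrt{\tilde D}\,\alpha^r,
\qquad
\frac{\ell}{\sqrt\alpha\, n} \leq \alpha^{r+p-1/2}\,\alpha^r .
\]
Since $r \geq 1/2$ and $\alpha \leq \kappa^2$, it follows that $\theta$ is bounded
by a constant. By \eqref{eq:v}, the terms $v\sqrt{\ell/n}$ and $L\ell/n$ are then at
most constant multiples of $\alpha^r$. The second condition in \eqref{eq:n0} reads
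$Q/\delta \leq \sigma^q \ell_K^{\,q/2} (n\alpha^{1-p})^{(q-2)/2}$. Therefore
\[
\frac{M}{\delta n^{q-1}}
\leq \kappa^{q-2} \tilde D \sigma^q \Bigl( \frac{\ell_K}{n\alpha^p} \Bigr)^{q/2}
= \kappa^{q-2} \tilde D \sigma^q\, \alpha^{rq} .
\]
So the right hand side of \eqref{eq:main} is at most $c\,\alpha^r$, as claimed. \qed

\section{Concentration bounds}\label{app:conc}

\subsection{Bernstein inequality in Hilbert spaces}

The following lemma and its method of proof are classical \cite{PS,Pin}.

\begin{lemma}[Bernstein inequality]\label{lem:bernstein}
Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ in a separable real Hilbert space, with
$\norm{\xi} \leq B$ almost surely and $\E\norm{\xi}^2 \leq v^2$, where $B,v>0$. For
every $\ell>0$, with probability at least $1-2e^{-\ell}$,
\[
\Bigl\lVert \sum_{i=1}^n (\xi_i - \E\xi) \Bigr\rVert \leq 2v\sqrt{n\ell} + 2B\ell .
\]
\end{lemma}

\begin{proof}
Fix vectors $x,y$ with $\norm{y} \leq 1$. Put $x_t := x+ty$ and
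$h(t) := \cosh\norm{x_t} = \sum_{j \geq 0} \norm{x_t}^{2j}/(2j)!$. This is an entire
function of the quadratic polynomial $\norm{x_t}^2$, so it may be differentiated
termwise. For $j \geq 1$ (the second summand being absent when $j=1$),
\[
\frac{\mathrm d^2}{\mathrm dt^2} \norm{x_t}^{2j}
= 2j\norm{x_t}^{2j-2}\norm{y}^2 + 4j(j-1)\norm{x_t}^{2j-4}\ip{x_t}{y}^2
\leq 2j(2j-1)\norm{x_t}^{2j-2}\norm{y}^2 .
\]
Hence $h''(t) \leq \norm{y}^2 h(t) \leq \norm{y}^2 e^t \cosh\norm{x}$ on $[0,1]$. As
$\int_0^1 (1-t)e^t \,\mathrm dt = e-2 \leq 1$, Taylor's formula gives
\[
\cosh\norm{x+y} \leq (1+\norm{y}^2)\cosh\norm{x} + h'(0),
\]
where $h'(0)$ is a bounded linear function of $y$. Let
$S_m := \sum_{i \leq m} (\xi_i - \E\xi)$ and $1/\lambda := v\sqrt{n/\ell} + 2B$.
Take $x = \lambda S_{m-1}$ and $y = \lambda(\xi_m - \E\xi)$. Then $\norm{y} \leq 1$,
and $y$ is centered and independent of $x$, so $h'(0)$ has mean zero. By induction
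on $m$,
\[
\E\, e^{\lambda\norm{S_n}} \leq 2\,\E\cosh(\lambda\norm{S_n})
\leq 2(1+\lambda^2v^2)^n \leq 2e^{n\lambda^2v^2} .
\]
By Markov's inequality,
$\norm{S_n} \leq n\lambda v^2 + \ell/\lambda \leq 2v\sqrt{n\ell} + 2B\ell$ with
probability at least $1-2e^{-\ell}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fn}}\label{app:fn}

Define two levels $\tau<T$ by
\[
nM\,T^{-q} = e^{-\ell}, \qquad nM\,\tau^{-q} = e^{-\ell/2} .
\]
Let a prime denote the radial projection onto the ball of radius $L+\tau$ about the
origin. Then $\norm{\xi'} \leq \min\{\norm{\xi}, L+\tau\}$ and
$\norm{\xi-\xi'} = (\norm{\xi} - L - \tau)_+$.

The probability that some $\norm{\xi_i}$ exceeds $L+T$ is at most
$nMT^{-q} = e^{-\ell}$. By independence, the probability that two of them exceed
$L+\tau$ is at most $(nM\tau^{-q})^2 = e^{-\ell}$. Outside these two events the
projection moves at most one summand, and moves it by at most $T-\tau$. It changes
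the expectation of the sum by at most
\[
n\,\E\norm{\xi-\xi'} \leq n \int_\tau^\infty M s^{-q} \,\mathrm ds
= \frac{\tau e^{-\ell/2}}{q-1} \leq \tau .
\]
Apply Lemma~\ref{lem:bernstein} to the $\xi_i'$ with $B = L+\tau$. With probability
at least $1-4e^{-\ell}$,
\[
\Bigl\lVert \sum_{i=1}^n (\xi_i - \E\xi) \Bigr\rVert
\leq \Bigl\lVert \sum_{i=1}^n (\xi_i' - \E\xi') \Bigr\rVert + T
\leq 2v\sqrt{n\ell} + 2L\ell + 2\tau\ell + T .
\]
Finally $\tau\ell = T\ell e^{-\ell/(2q)} \leq 2qT/e$, so
$2\tau\ell + T \leq (4q/e+1)\,T \leq 2qT$ for $q \geq 2$. Dividing by $n$ completes
the proof. \qed

\end{document}
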